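# A FIXED-MATRIX ITERATION WITH A UNIFORM RATE UNDER THE KANTOROVICH CONDITION IN EUCLIDEAN SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the system $f(x)=b$, $f:\mathbb R^n\to\mathbb R^m$, under the Kantorovich condition $h\le 1/2$, with the Euclidean norm and a known Lipschitz constant. For $h<1/2$, Lam and McPherson proved that the weighted Gauss–Newton iteration with its Jacobian frozen at the starting point converges with ratio $q=1-\sqrt{1-2h}$. This ratio tends to one as $h\to1/2$. We show that a single additional Jacobian, taken at an extrapolated point, removes the degeneration. A fixed convex combination of the two Jacobians, together with projection onto a fixed ball, gives an iteration with the same limit and with ratio less than $8q/9$ at every step. This holds for all $m$ and $n$, for every rank, and also at $h=1/2$.

We then determine what any fixed number $s\ge2$ of Jacobians can achieve, up to a logarithmic factor in the exponent. At $h=1/2$ and for large $k$, the least relative error that a deterministic method with $k$ function values can guarantee in all dimensions lies between $\exp(-C_sk^{s-1}\ln k)$ and $\exp(-c_sk^{s-1})$. Renewing the Jacobian at the iterates in the usual way guarantees no better than order $k^{-s}$.

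## I. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R^m$ be a $C^1$ map with Jacobian $J(x)$, and consider the system

$$f(x)=b. \tag{1}$$

Given a starting point $x^0$ and a symmetric positive definite weight matrix $R$, put

$$J_0=J(x^0),\qquad T=[J_0^TRJ_0]^\dagger J_0^TR,\qquad \beta=\|T[f(x^0)-b]\|.$$

To avoid forming a generalized inverse at each step, Lam and McPherson [1] use the modified iteration

$$x^{k+1}=x^k-T[f(x^k)-b]. \tag{2}$$

We work under the following form of Kantorovich's hypothesis.

**Condition H.** Numbers $L>0$ and $0<h\le1/2$ are known such that $L\beta\le h$ and

$$\|T[J(x)-J(y)]\|\le L\|x-y\|\qquad\text{for all }x,y\in\Omega. \tag{3}$$

Here $\Omega$ is the closed ball about $x^0$ of radius $r=q/L$, and $q=1-\sqrt{1-2h}$.

Let $X$ be the range of $J_0^T$. Under Condition H there is exactly one point $x^*\in\Omega\cap(x^0+X)$ with

$$J_0^TR[f(x^*)-b]=0 \tag{4}$$

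(Lemma 2 below). If $J_0$ has rank $m$, then $x^*$ solves (1). In general it solves the projected system (4), and need not minimize the weighted sum of squares.

Theorem 4 of [1] assumes that $f$ is $C^2$, that $J$ has rank $n$, and that certain norm bounds hold. These bounds imply Condition H with $h<1/2$ and with $L$ equal to the product $\alpha\gamma$ of that paper. The conclusion is that (2) satisfies

$$\|x^k-x^*\|\le q^k\|x^0-x^*\|. \tag{5}$$

For square systems such estimates go back to Kantorovich [2]. They were refined by Dennis [3], Andrew [4] and Potra [5], and Ben-Israel [6] used a frozen generalized inverse. Sharp bounds for Newton's method are due to Gragg and Tapia [7]. Processes that renew the Jacobian periodically are treated in [8,9].

All these iterations slow down as $h\to1/2$. Take $f(x)=(1-x)^2/2$ and $b=x^0=0$, so that $h=1/2$. If the derivative is frozen at an iterate with error $\varepsilon_0$, then $\varepsilon_{j+1}=\varepsilon_j-\varepsilon_j^2/(2\varepsilon_0)$, and hence $\varepsilon_j\ge\varepsilon_0/(j+1)$. Thus $k$ steps with $s$ Jacobians taken at iterates leave an error of at least $(k+1)^{-s}$. Even Newton's method only halves the error with each new Jacobian.

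There are several neighboring lines of work. The sublinear convergence of (2) at singular roots was analyzed by Decker and Kelley [10]. Kelley [11] obtained superlinear convergence for a class of singular roots, with a new Jacobian in every cycle. Quasi-Newton methods have explicit superlinear rates [12,13], but these are local and depend on the dimension. Reuse of Hessians in optimization is studied in [14,15]. We know of no earlier result which, under Condition H and with a bounded number of Jacobians, gives a ratio below one that is independent of both $h$ and the dimension.

We obtain such a result as follows. The second Jacobian is evaluated on the boundary of $\Omega$, at

$$\bar x=x^0-\frac qh\,T[f(x^0)-b]. \tag{6}$$

The iteration is

$$y^{k+1}=\Pi\Big(y^k-[J_0^TRJ_\lambda P]^\dagger J_0^TR\,[f(y^k)-b]\Big),\qquad J_\lambda=(1-\lambda)J_0+\lambda J(\bar x). \tag{7}$$

Here $P=TJ_0$ is the orthogonal projector onto $X$, so that $P=I$ in the setting of [1, Theorem 4], and $\Pi$ is the nearest-point projection onto a ball. The number $\lambda$ and the ball are computed once, from the data at $x^0$ and $\bar x$.

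Section II proves the main result, Theorem 1: under Condition H, every step of (7) multiplies the distance to $x^*$ by at most

$$\theta=q\sqrt{\frac{18q}{18q+5}}\ \le\ q\sqrt{\frac{18}{23}}\ <\ \frac89\,q. \tag{8}$$

Section III gives nearly matching upper and lower bounds, uniform in the dimension, for deterministic methods that use a fixed number $s\ge2$ of Jacobians.

All vector norms are Euclidean and all matrix norms are spectral. $A^\dagger$ denotes the Moore–Penrose inverse, and $\Pi_C$ the nearest-point projection onto a closed convex set $C$. Arithmetic is exact.

## II. THE ITERATION EQUATION

We first normalize the problem. Let $D=\{u\in X:\|u\|\le q\}$, and define maps from $X$ to $X$ by

$$F(u)=L\,T[f(x^0+u/L)-b],\qquad g(u)=u-F(u).$$

Since $J_0^TR=(J_0^TRJ_0)T$, equation (4) is equivalent to $F(u)=0$. Iteration (2) becomes $u\mapsto g(u)$. Since $TJ_0$ is the identity on $X$, Condition H gives

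$$\|g(0)\|=L\beta\le h,\qquad g'(0)=0,\qquad \|g'(u)-g'(v)\|\le\|u-v\|\quad(u,v\in D). \tag{9}$$

We shall often use the identity $h=q-q^2/2$.

The argument has two parts. A convex combination of two Jacobians is a good iteration matrix throughout a certain ball (II.1). The data at $\bar x$ determine the distance from $\bar x$ to $x^*$ within a factor of five (II.2), which is enough to make that ball contain $x^*$.

### II.1 Properties of a Convex Combination of Jacobians

**Lemma 1**

Let $A$ and $B$ be linear maps on $X$ with $\|A\|\le1$. Let $\kappa>0$, $\lambda=\kappa/(1+\kappa)$ and $0<S\le1$, and suppose that

$$\|B\|^2+\kappa\|B-A\|^2\le S.$$

Then $M=I-\lambda A$ is invertible and

$$\|I-M^{-1}(I-B)\|^2\le\frac{S}{1+\kappa(1-S)}. \tag{10}$$

*Proof:* $M$ is invertible because $\|\lambda A\|<1$. Denote the right side of (10) by $\theta_0^2$. For a unit vector $v$, put $\alpha=\|A^Tv\|$. Expanding the squares gives

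$$(1+\kappa)\|(B-\lambda A)^Tv\|^2+\lambda\alpha^2=\|B^Tv\|^2+\kappa\|(B-A)^Tv\|^2\le S. \tag{11}$$

The Cauchy–Schwarz inequality, applied to $1=(1-\lambda\alpha)+\lambda\alpha$, gives

$$1\le\Big[\frac1{(1+\kappa)\theta_0^2}+\lambda\Big]\Big[(1+\kappa)\theta_0^2(1-\lambda\alpha)^2+\lambda\alpha^2\Big].$$

The first bracket equals $1/S$, so the second is at least $S$. Comparing with (11), we find

$$\|(B-\lambda A)^Tv\|\le\theta_0(1-\lambda\alpha)\le\theta_0\|M^Tv\|.$$

Hence $\|(B-\lambda A)^T(M^T)^{-1}\|\le\theta_0$. The transpose of this map is $M^{-1}(B-\lambda A)=I-M^{-1}(I-B)$.

Q.E.D.

### II.2 Location of the Solution

The first lemma is standard.

**Lemma 2**

The map $g$ takes $D$ into $D$ and has exactly one fixed point $u^*$ there.

*Proof:* By (9),

$$\|g(u)-g(0)\|\le\|u\|^2/2\qquad(u\in D). \tag{12}$$

Thus $\|g(u)\|\le h+q^2/2=q$, and Brouwer's theorem gives a fixed point. The open segment between distinct points $u,v\in D$ lies in the open unit ball, so $\|g'\|<1$ along it. Therefore $\|g(u)-g(v)\|<\|u-v\|$, which proves uniqueness.

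Q.E.D.

Thus $x^*=x^0+u^*/L$. If $q<1$, then $g$ is a $q$-contraction on $D$, and $x^*$ is the limit of (2).

If $\beta=0$, then $x^*=x^0$. Otherwise we may replace $h$ by $L\beta$. This preserves Condition H and $x^*$, and does not increase $q$, $r$ or $\theta$. *For the rest of Section II we therefore take $h=L\beta$.* Put

$$z=\frac qh\,g(0),\qquad A=g'(z),\qquad t=\|u^*\|,\qquad d=\|z-u^*\|.$$

The point $z$ corresponds to $\bar x$. We have $\|z\|=q$ and $\|A\|\le q$.

The next lemma shows that a root which is close to the unit sphere, and so may be ill-conditioned, is comparably close to $z$.

**Lemma 3**

We have

$$2d^2\le q\,(q^2-t^2)(1-t^2). \tag{13}$$

In particular,

$$d\le q^{3/2}\qquad\text{and}\qquad d\le\sqrt2\,(1-t). \tag{14}$$

*Proof:* Since $g(0)=(h/q)z$ and $h/q=1-q/2$,

$$\|u^*-g(0)\|^2=\frac q2\,t^2+\frac hq\,d^2-\frac{hq^2}2 .$$

By (12) the left side is at most $t^4/4$. Using $q^2+2h=2q$, we obtain

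$$\frac hq\,d^2\le\frac{t^4-2qt^2+2hq^2}4=\frac{(q^2-t^2)(2h-t^2)}4 .$$

Now $t\le q$ and $2h-t^2\le2h(1-t^2)$, which gives (13). The right side of (13) is at most $q^3$. It is also at most $(1-t^2)^2\le4(1-t)^2$. This gives (14).

Q.E.D.

We estimate $d$ by the length of a shifted Newton step at $z$. For $\mu>0$ let

$$H=F'(z)=I-A,\qquad p(\mu)=(H+\mu I)^{-1}F(z).$$

Choosing a shift comparable to the step length is a device from cubic regularization [16] and the Newton proximal extragradient method [17]. Here the step serves only as a measurement. Since $\|A\|\le1$, we have $\langle Hv,v\rangle\ge0$, so every term on the right of

$$\|(H+\mu I)v\|^2=\|Hv\|^2+2\mu\langle Hv,v\rangle+\mu^2\|v\|^2 \tag{15}$$

is nonnegative.

**Lemma 4**

Suppose $F(z)\ne0$. Then $d^2\le2\sqrt2\,\|F(z)\|$. If, moreover, $\rho=\|p(\mu)\|$ satisfies

$$\mu\le\rho\le\tfrac32\mu, \tag{16}$$

then

$$\tfrac23\rho\le d\le\tfrac{10}3\rho. \tag{17}$$

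*Proof:* Let $w=z-u^*$. Then $d>0$, and $t<1$ by (14). Write

$$F(z)=\bar Hw,\qquad \bar H=I-\int_0^1g'(u^*+\tau w)\,d\tau .$$

By (9), $\|\bar H-H\|\le d/2$ and $\|I-\bar H\|\le(t+q)/2\le(1+t)/2$. Hence, by (14),

$$\|\bar H^{-1}\|\le\frac2{1-t}\le\frac{2\sqrt2}d. \tag{18}$$

This proves the first assertion.

By (15), $\|(H+\mu I)^{-1}\|\le1/\mu$ and $\|(H+\mu I)^{-1}H\|=\|H(H+\mu I)^{-1}\|\le1$. Since $F(z)=Hw+(\bar H-H)w$, we get

$$\rho\le d+\frac{d^2}{2\mu}\le d+\frac{3d^2}{4\rho}.$$

Thus $\chi=d/\rho$ satisfies $1\le\chi+\frac34\chi^2$, and so $\chi\ge2/3$.

For the other bound, the equation $\bar Hw=(H+\mu I)p(\mu)$ gives

$$w=p(\mu)+\bar H^{-1}(H-\bar H+\mu I)\,p(\mu).$$

By (18) and $\mu\le\rho$, it follows that $\chi\le1+\sqrt2+2\sqrt2/\chi$. For $\chi>10/3$ the right side is less than $3.3$. Hence $\chi\le10/3$.

Q.E.D.

### II.3 Computational Procedure

A shift satisfying (16) can be found without further evaluations of $f$.

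**Lemma 5**

Suppose $F(z)\neq0$. Let $\mu_0=\|F(z)\|/4$ and $\mu_{j+1}=(\mu_j\|p(\mu_j)\|)^{1/2}$. Then

$$1\le\frac{\|p(\mu_j)\|}{\mu_j}\le\Big(\frac{16}{\|F(z)\|}\Big)^{2^{-j}}\qquad(j\ge0). \tag{19}$$

*Proof:* We have $\|F(z)\|\le\|z\|+\|g(z)\|\le2$, so $\|H+\mu_0I\|\le4$. Therefore $\mu_0\le\|p(\mu_0)\|\le\|F(z)\|/\mu_0$, which is (19) for $j=0$.

Let $\mu'\ge\mu$. By (15), for every $v$,

$$\frac\mu{\mu'}\|(H+\mu'I)v\|\le\|(H+\mu I)v\|\le\|(H+\mu'I)v\|.$$

Taking $v=(H+\mu I)^{-1}(H+\mu'I)^{-1}F(z)$ gives

$$\frac\mu{\mu'}\|p(\mu)\|\le\|p(\mu')\|\le\|p(\mu)\|.$$

If $\psi=\|p(\mu)\|/\mu\ge1$ and $\mu'=\mu\sqrt\psi$, this says that $1\le\|p(\mu')\|/\mu'\le\sqrt\psi$. Induction completes the proof.

Q.E.D.

Put $\omega=1-q^2$. For $\tau>0$ define

$$\phi(\tau)=\tfrac12\Big(\omega+\sqrt{\omega^2+8\tau^2/q}\Big). \tag{20}$$

This is the root $a>\omega$ of $qa(a-\omega)=2\tau^2$.

**Algorithm 1**

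Step 1: Evaluate $F(z)$. If it is zero, return $\bar x$. Otherwise evaluate $A=g'(z)$.

Step 2: Find $\mu$ satisfying (16), for instance by Lemma 5. Let $\rho=\|p(\mu)\|$.

Step 3: Compute

$$a_-=\phi(2\rho/3),\qquad a_+=\phi(10\rho/3),\qquad \sigma=a_-+a_+-\omega,$$

$$\kappa=\frac2{q\sigma},\qquad \lambda=\frac\kappa{1+\kappa},\qquad S=1-\frac{a_-a_+}\sigma .$$

Step 4: Let $M=I-\lambda A$ and

$$C=\{u\in X:\ \|u\|^2+\kappa\|u-z\|^2\le S\}.$$

This is the ball with center $\lambda z$ and squared radius $(S-\lambda q^2)/(1+\kappa)$.

Step 5: Choose $u^0\in C$ and iterate

$$u^{k+1}=\Pi_C\big(u^k-M^{-1}F(u^k)\big). \tag{21}$$

To see that (21) is (7), note that $M$ is the restriction of $TJ_\lambda$ to $X$. The matrix $J_0^TRJ_\lambda P=(J_0^TRJ_0)MP$ vanishes on $X^\perp$ and maps $X$ bijectively onto itself. Hence

$$[J_0^TRJ_\lambda P]^\dagger J_0^TR=M^{-1}T.$$

So $y^k=x^0+u^k/L$ satisfies (7), with $\Pi$ the projection onto $x^0+C/L$.

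### II.4 Convergence of the Iteration

**Theorem 1**

Let Condition H hold with $0<h=L\beta\le1/2$, where $m$, $n$ and the rank of $J_0$ are arbitrary. If Algorithm 1 stops in Step 1, then $\bar x=x^*$. Otherwise the ball $x^0+C/L$ contains $x^*$ and lies in $\Omega$, and from every point $y^0$ of this ball the iteration (7) satisfies

$$\|y^{k+1}-x^*\|\le\theta\,\|y^k-x^*\|\qquad(k\ge0), \tag{22}$$

with $\theta<8q/9$ given by (8). In particular, if $y^0=\Pi x^0$, then

$$\|y^k-x^*\|\le\theta^k\|x^0-x^*\|.$$

*Proof:* The first assertion follows from Lemma 2. Suppose then that $F(z)\ne0$, and let $a=\phi(d)$. Since $\phi$ is increasing, (17) gives $a_-\le a\le a_+$. By (20),

$$\omega<a_-\le a_+\le5a_-. \tag{23}$$

We first show that $u^*\in C$. Inequality (13) can be written

$$qa(a-\omega)\le q(1-t^2)(1-t^2-\omega).$$

Both $a$ and $1-t^2$ are at least $\omega$, so $a\le1-t^2$. Also $\kappa d^2=a(a-\omega)/\sigma$. Therefore

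$$t^2+\kappa d^2\le1-a+\frac{a(a-\omega)}\sigma=1-\frac{a(a_-+a_+-a)}\sigma=S-\frac{(a-a_-)(a_+-a)}\sigma\le S.$$

Thus $u^*\in C$, and $S>0$ because $d>0$.

Next,

$$q^2-S=\frac{a_-a_+-\omega\sigma}\sigma=\frac{(a_--\omega)(a_+-\omega)}\sigma\ge0 .$$

Hence $S\le q^2$ and $C\subset D$. Moreover, by (23),

$$\kappa(1-S)=\frac{2a_-a_+}{q\sigma^2}\ge\frac2q\cdot\frac{a_-a_+}{(a_-+a_+)^2}\ge\frac2q\cdot\frac5{36}=\frac5{18q}. \tag{24}$$

Now let $u\in C$ and $B=g'(u)$. By (9),

$$\|B\|^2+\kappa\|B-A\|^2\le\|u\|^2+\kappa\|u-z\|^2\le S.$$

The map $\Phi(u)=u-M^{-1}F(u)$ has derivative $I-M^{-1}(I-B)$ at $u$. Lemma 1 and (24) give

$$\|\Phi'(u)\|^2\le\frac{S}{1+\kappa(1-S)}\le\frac{q^2}{1+5/(18q)}=\theta^2 .$$

Since $C$ is convex, $\Phi$ is $\theta$-Lipschitz on $C$. Both $\Phi$ and the nonexpansive map $\Pi_C$ fix $u^*$. This proves (22), and also $\|\Pi x^0-x^*\|\le\|x^0-x^*\|$.

Q.E.D.

Consider the work needed to reach an error $\delta r$, where $0<\delta<1/4$. If $d>\delta q$, then (14) gives $q>\delta^2$, so $d>\delta^3$, and Lemma 4 gives $\|F(z)\|>\delta^6/3$. Thus $\bar x$ may be accepted whenever $\|F(z)\|\le\delta^6/3$. In the remaining case, Lemma 5 completes Step 2 with $O(\ln\ln(1/\delta))$ shifted linear solves. Each costs $O(n^2)$ operations after one Hessenberg reduction of $A$.

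Once $T$ and an orthonormal basis of $X$ are available, the whole computation therefore takes one further Jacobian, $O(\ln(1/\delta))$ values of $f$, and $O(mn^2+mn\ln(1/\delta))$ arithmetic operations. The implied constants are absolute.

As an illustration, take

$$f(x)=\tfrac12(1-x)^2-\tfrac12\,10^{-6}x^2,\qquad b=x^0=0,\qquad L=1.$$

Then $h=1/2$, $\bar x=1$ and $x^*=1/1.001$. The asymptotic ratio of (2) is $0.999$. The shift $\mu=7\times10^{-4}$ satisfies (16) and gives $\kappa\approx496$ and $M\approx2.01\times10^{-3}$. Since $F'(u^*)=10^{-3}$, the asymptotic ratio of (7) is about $0.50$.

## III. USES OF FURTHER JACOBIANS

We now ask what can be done with $s$ Jacobians in all. A *method* is a deterministic procedure that is given $x^0$, $b$, $R$, $L$, $h$, $f(x^0)$ and $J_0$. It makes at most $k$ further queries, at points of its choice. Each query returns the value of $f$. At no more than $s-1$ of these queries the method may also request $J$. It then returns a point $\hat x$.

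Let $E(k,s,h)$ be the infimum of the numbers $\delta$ such that, for all $m$ and $n$, some method guarantees $\|\hat x-x^*\|\le\delta r$ on every problem satisfying Condition H.

### III.1 An Upper Bound on the Error

Fifteen steps of (21) suffice, whatever the value of $h$, to enter the region where the classical local theory applies. We record that theory in the form we need. A *block of length $l$* from $y\in D$ consists of the steps

$$u_0=y,\qquad u_{j+1}=\Pi_D\big(u_j-F'(y)^{-1}F(u_j)\big)\quad(0\le j<l).$$

It uses $l$ queries and one Jacobian.

**Lemma 6**

Suppose $t<1$, $y\in D$, and $2\|y-u^*\|/(1-t)\le\varepsilon\le1/2$. Then $i$ successive blocks of length $l$, starting from $y$, are well defined and leave an error of at most $\varepsilon^{(l+1)^i-1}\|y-u^*\|$.

*Proof:* Let $e_0=\|y-u^*\|\le(1-t)/4$. Since $\|g'(y)\|\le t+e_0$, we have $\|F'(y)^{-1}\|\le4/(3(1-t))$. If $\|u_j-u^*\|\le e_0$, the mean of $F'$ over the segment from $u^*$ to $u_j$ differs from $F'(y)$ by at most $3e_0/2$. Hence

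$$\|u_{j+1}-u^*\|\le\frac{2e_0}{1-t}\|u_j-u^*\|\le\varepsilon\|u_j-u^*\|.$$

One block thus multiplies the error by at most $\varepsilon^l$, and its last point satisfies the hypothesis with $\varepsilon^{l+1}$ in place of $\varepsilon$. The result follows by induction on $i$.

Q.E.D.

**Theorem 2**

For $0<h\le1/2$, $s\ge2$ and $k\ge2s+32$,

$$\ln\frac1{E(k,s,h)}\ \ge\ \frac{k^{s-1}\big(1+k\ln(1/q)\big)}{40\,(2s)^s}. \tag{25}$$

*Proof:* The asserted error bound improves as $h$ decreases, so we may again take $h=L\beta$. The first query is made at $z$. We may suppose $F(z)\ne0$, so that $t<1$. Let $l=\lfloor(k-16)/s\rfloor$, which is at least $k/(2s)$, and put $\Lambda=\ln(1/q)$.

Suppose first that $l\Lambda<\ln32$. Take $15+l$ steps of (21) from $\Pi_Cz$. The resulting point $y$ satisfies $\|y-u^*\|\le\theta^{15+l}d$. By (8) and (14),

$$\frac{2\|y-u^*\|}{1-t}\le2\sqrt2\,\Big(\frac{18}{23}\Big)^{15/2}\theta^l\le\frac12\,\theta^l .$$

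Now apply $s-2$ blocks of length $l$. In all we have used $s$ Jacobians and $16+(s-1)l\le k$ queries. By Lemma 6 and $d\le q$, the error divided by $q$ is at most $\theta^{\,l(l+1)^{s-2}}$. Since $\ln(1/\theta)>0.12$ and $1+l\Lambda<4.5$, this is at most

$$\exp\big(-l^{s-1}(1+l\Lambda)/40\big). \tag{26}$$

Suppose next that $l\Lambda\ge\ln32$. Take $l$ steps of $u\mapsto g(u)$ from $z$. The resulting point satisfies $\|y-u^*\|\le q^ld$, and so

$$\frac{2\|y-u^*\|}{1-t}\le2\sqrt2\,q^l\le\frac12\,q^{l/2}.$$

Apply $s-1$ blocks of length $l$. This uses $s$ Jacobians and $sl\le k$ queries in all. The error divided by $q$ is at most $q^{\,l(l+1)^{s-1}/2}$, which is again bounded by (26).

The normalized error divided by $q$ equals $\|\hat x-x^*\|/r$. Substituting $l\ge k/(2s)$ in (26) gives (25).

Q.E.D.

### III.2 A Lower Bound on the Error

We use the resisting-oracle technique of Nemirovsky and Yudin [18], in which each query reveals one new link of a chain of orthonormal vectors. Jang and Ryu [19] hide such links from derivative queries by using functions that are flat at zero. We join $s$ chains by flat couplings, so that a function value reveals one link and a Jacobian reveals one chain. The couplings must be weak enough to preserve Condition H, even at $h=1/2$.

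**Theorem 3**

Let $0<h\le1/2$, $s\ge2$, $k\ge1$ and $N=k+2$. Then

$$\ln\frac1{E(k,s,h)}\ \le\ (2N)^{s-1}\big(\ln(384\,sN^3)+N\ln(1/q)\big). \tag{27}$$

The bound already holds for polynomial systems of degree three with $m=n=3sN+1$ and $R=I$.

*Proof:* *The family of problems.* Decompose $\mathbb R^n$ orthogonally as $\mathbb Rv_0\oplus Y_1\oplus\dots\oplus Y_s$, with $\|v_0\|=1$ and $\dim Y_i=3N$. Write $x=\xi v_0+y_1+\dots+y_s$. In each $Y_i$ take orthonormal vectors $v_{i,1},\dots,v_{i,2N-1}$, to be specified later, and let

$$U_iy=\sum_{j=1}^{2N-2}\langle y,v_{i,j}\rangle\,v_{i,j+1}.$$

Define the numbers

$$\zeta=q\Big(1-\frac1N\Big),\quad \Delta=(q-\zeta)(1-\zeta),\quad \eta=\frac{\sqrt{\Delta\zeta(1-\zeta)}}2,\quad \nu=\frac1{4N^2},\quad \gamma=\frac\nu{8s}.$$

Note that $\Delta\ge q/N^2$. Define the vectors

$$y^*=\eta\sum_{j=1}^{2N-1}\zeta^{j-1}v_{1,j},\qquad c=\Big(\zeta-\frac{\zeta^2}2+\frac{\|y^*\|^2}2\Big)v_0+\eta\,v_{1,1}.$$

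Let $w_1$ be the unit vector in the direction of $\sum_{j=N}^{2N-1}\zeta^{j-1}v_{1,j}$, and let $w_i=v_{i,N}$ for $i\ge2$. Put

$$Q(x)=\tfrac12(\xi^2-\|y_1\|^2)v_0+\xi\,U_1y_1,\qquad g_1(x)=c+Q(x),$$

$$g_i(x)=\gamma\,\langle y_{i-1},w_{i-1}\rangle^2\,(v_{i,1}+U_iy_i)\qquad(2\le i\le s).$$

The problem is $f(x)=x-\sum_ig_i(x)$, with $b=x^0=0$ and $L=1+\nu$. Here $J_0=T=I$ and $\beta=\|c\|$.

*Verification of Condition H.* Since $\|U_1\|\le1$,

$$4\|Q(x)\|^2\le(\xi^2-\|y_1\|^2)^2+4\xi^2\|y_1\|^2\le\|x\|^4.$$

The identity $Q''[u,v]=\frac12\big(Q(u+v)-Q(u-v)\big)$ and the parallelogram law then give $\|Q''\|\le1$. On the unit ball, the product rule gives $\|g_i''\|\le8\gamma$ for $i\ge2$. Hence (3) holds.

We have $\|y^*\|^2\le\eta^2/(1-\zeta)=\Delta\zeta/4$, and the $v_0$-coordinate of $c$ is at least $\zeta/2$. Therefore

$$\|c\|\le\zeta-\frac{\zeta^2}2+\frac{\|y^*\|^2}2+\frac{\eta^2}\zeta\le\zeta-\frac{\zeta^2}2+\frac\Delta4 .$$

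On the other hand,

$$h-\Big(\zeta-\frac{\zeta^2}2\Big)=(q-\zeta)\Big(1-\frac{q+\zeta}2\Big)\ge\frac\Delta2 .$$

Thus $\|c\|\le h-\Delta/4\le h(1-\nu)$, and $L\beta\le h$.

*The solution.* The point $\zeta v_0+y^*$ is a fixed point of $g_1$. Its squared norm is at most $\zeta^2+(q-\zeta)\zeta\le q^2$. By Lemma 2, applied to $g_1$ on $\mathbb Rv_0\oplus Y_1$, it is the only fixed point of norm at most $q$. It is therefore the component of $x^*$ in that subspace.

Let $\delta_i=\langle x^*,w_i\rangle$. Then

$$\delta_1^2=\eta^2\sum_{j=N-1}^{2N-2}\zeta^{2j}=\frac{\Delta\,\zeta^{2N-1}(1-\zeta^{2N})}{4(1+\zeta)} .$$

Using $\zeta\ge q/2$, $\zeta^{2N-2}\ge e^{-2}q^{2N-2}$ and $\zeta^{2N}\le e^{-2}$, we obtain

$$\delta_1^2\ge\frac{1-e^{-2}}{16e^2}\cdot\frac{q^{2N}}{N^2}\ge\Big(\frac{q^N}{12N}\Big)^2. \tag{28}$$

For $i\ge2$, the $Y_i$-component of $x^*$ solves $y_i=\gamma\delta_{i-1}^2(v_{i,1}+U_iy_i)$. It therefore equals $\sum_j(\gamma\delta_{i-1}^2)^jv_{i,j}$. Hence $\delta_i=(\gamma\delta_{i-1}^2)^N$, and so $\gamma\delta_i\ge(\gamma\delta_{i-1})^{2N}$. With (28) this gives

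$$\delta_s\ge(\gamma\delta_1)^{(2N)^{s-1}}\ge\Big(\frac{q^N}{384\,sN^3}\Big)^{(2N)^{s-1}}. \tag{29}$$

*Choice of the vectors.* Fix a method. Choose each $v_{i,1}$ in advance. This determines $f(0)=-c$, because $\|y^*\|$ does not depend on the other vectors. Initially call all $s$ chains *open*.

When the $j$-th query arrives, choose $v_{i,j+1}$ in every open chain. If this query is the $i$-th request for a Jacobian, also choose all remaining vectors of chain $i$, and call that chain *closed*. When the method returns $\hat x$, complete all open chains. Each new vector is taken orthogonal to the earlier vectors of its chain and to all points presented so far, including the current query or $\hat x$. These are at most $3N-3$ linear conditions in $Y_i$, so the choice is possible.

We check that each answer is determined by the vectors already chosen. Let $i$ be the first chain that is open when the $j$-th query $x$ arrives.

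1. The maps $g_1,\dots,g_{i-1}$ are completely determined.
2. For $i'\ge i$, the point $x$ is orthogonal to every $v_{i',j'}$ with $j'>j$, and hence to $w_{i'}$. So $g_{i+1},\dots,g_s$ vanish at $x$, together with their first derivatives.
3. The value $g_i(x)$ depends only on the closed chains and on $v_{i,1},\dots,v_{i,j+1}$. If a Jacobian is requested, chain $i$ is closed at this query, and then $g_i'(x)$ is determined as well.

All answers therefore agree with the final map $f$, and the method returns $\hat x$ when run on it. At most $s-1$ Jacobians are requested, so chain $s$ is still open when $\hat x$ is returned. Its vector $w_s=v_{s,k+2}$ is thus orthogonal to $\hat x$. Consequently $\|\hat x-x^*\|\ge\delta_s\ge\delta_sr$, and (29) gives (27).

Q.E.D.

With only the first chain, the construction reduces to the familiar lower bound for contractions [18], fitted to Condition H. Estimate (28) then explains why Theorem 1 needs a second Jacobian.

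## IV. CONCLUDING REMARKS

Under Condition H, one additional Jacobian replaces the ratio $q$ of [1, Theorem 4] by a ratio below $8q/9$, up to and including $h=1/2$. The iteration still uses a fixed matrix and one function value per step, and it never leaves $\Omega$. The proof of Theorem 1 uses (3) only when one of the two points is $x^0$ or $\bar x$. If the Lipschitz inequality is known to hold on the ball of radius $2\beta$ with some constant at most $1/(2\beta)$, the value of that constant is not needed, since one may take $L=1/(2\beta)$.

The main gain is the uniformity in $h$. Freezing the second Jacobian at the first Newton iterate gives, by the classical theory, the ratio $q^2/(1+(1-q)^2)$. That ratio is smaller than $\theta$ when $h$ is not close to $1/2$, but it tends to one as $h\to1/2$.

Theorems 2 and 3 cover both regimes. For fixed $s\ge2$ and large $k$ they give, uniformly in $0<h\le1/2$,

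$$c_s\,k^{s-1}\big(1+k\ln(1/q)\big)\ \le\ \ln\frac1{E(k,s,h)}\ \le\ C_s\,k^{s-1}\big(\ln k+k\ln(1/q)\big).$$

Thus the power of $k$ is $s$ for each fixed $h<1/2$, and it is $s-1$ at $h=1/2$. In this sense the critical case costs exactly one Jacobian.

We have not removed the factor $\ln k$ between the two bounds at $h=1/2$, and we do not claim that the constant in (8) is best possible. The proofs of Lemmas 1, 3 and 4 use the inner product, so nothing is asserted for other norms.
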